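\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}_{K,k}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mobl}{m_{\mathrm{obl}}}

\begin{document}

\title{An All-or-Nothing Law for Graph-Aware Group Testing of Clustered Infections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $K$ of $n$ individuals are infected and form at most $k\ge2$ connected clusters of a known contact graph. We ask on which graphs this knowledge leads to better non-adaptive pools. Tests are noiseless, and a randomized design must succeed with a prescribed constant probability for each such infected set. We define a separation index $\psi\in[0,1]$ through random partitions of the graph, and use it to bound the optimal number of tests from both sides on every connected graph. The bounds yield a dichotomy in the following regime: $L=K/k\ge6$ is a fixed integer, the maximum degree is $(n/k)^{o(1)}$, and either $k=n^{o(1)}$ and recovery is exact, or $k=o(n)$ and $k/\log(n/k)$ errors are allowed. There, the best designs that ignore the graph need $\Theta(L/\log L)$ times the counting bound on every graph. If $\psi\to0$, graph-aware pooling attains the counting bound $(1+o(1))k\log_2(n/k)$ for every $L$. If $\psi$ stays bounded away from zero, every design needs $\Omega(\psi^2L/\log L)$ times the counting bound, so the saving is bounded independently of $L$. Planar and minor-free graphs are of the first kind, and expanders are of the second. For bounded $k$, a semidefinite program distinguishes the two kinds.
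\end{abstract}

\begin{IEEEkeywords}
Non-adaptive group testing, clustered infections, counting bound, random partitions, Cheeger-type inequalities.
\end{IEEEkeywords}

\section{Introduction}
Early in an outbreak, the infected individuals are few and are linked by a small number of transmission chains. A screening program that knows who has been in contact with whom therefore faces much less uncertainty than one that does not. Whether this reduces the number of tests depends on how the tests are organized.

Group testing~\cite{dorfman,ajs} tests pools of samples, and a pool is positive when it contains an infected sample. In the non-adaptive version, all pools are fixed before any outcome is seen. When every set of $K$ out of $n$ individuals may be the infected set, the optimal number of non-adaptive tests is well understood~\cite{coja,bay}.

Several works use structure in the population. Community models are treated in~\cite{niko,ahn}, and graph partitioning is used for two-stage testing in~\cite{silva}. Colbourn~\cite{colbourn} showed that one run of at most $K$ consecutive positives on a path can be found with $\mathcal O(K+\log n)$ non-adaptive tests. Several blocks of positives and connected defective subgraphs are studied in~\cite{bui} and~\cite{luo}. For an arbitrary family $\mathcal F$ of $K$-sets, Gonen et al.~\cite{gonen} gave zero-error designs with $\mathcal O(K\log|\mathcal F|)$ tests. Lau et al.~\cite{lau} reached $\mathcal O(\log|\mathcal F|)$ tests with Bernoulli pools by allowing $\Theta(K)$ errors.

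The closest work is that of Li, Chai and Zhang~\cite{li}. They introduced the family $\cF$ of $K$-sets with at most $k$ components in a contact graph, and observed that the counting bound $\log_2|\cF|$ can be far below the classical one. They also proposed a pooling design based on optimal transport, with conditions under which it eliminates an uninfected individual more often than Bernoulli pooling. Their recovery guarantee, however, is for Bernoulli pools and uses $\mathcal O(K\log(n/K))$ tests. On large sparse graphs this is of order $K/k$ times the counting bound. Two questions remain: on which graphs can the counting bound be attained, and on which graphs is it useful to adapt the pools to the graph at all?

We show that the two questions have the same answer when the design must work for each set in $\cF$. The contributions are as follows.
\begin{itemize}
\item We define a separation index $\psi$ that depends only on the graph and $k$. Pools built from the associated random partitions give an upper bound on the number of tests for every connected graph (Theorem~\ref{thm:upper}). When $\psi$ is small and the graph is sparse, they attain the counting bound with leading constant one (Theorem~\ref{thm:sharp}).
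\item For $K\ge6k$, we prove a converse in terms of $\psi$ that holds for every connected graph, every design and every decoder (Theorem~\ref{thm:lower}). Its proof extracts good random partitions from any design with few tests.
\item We deduce an all-or-nothing law (Theorem~\ref{thm:law}). It holds for fixed $K/k$ and maximum degree $(n/k)^{o(1)}$, with exact recovery if $k=n^{o(1)}$ and near-exact recovery if $k=o(n)$. Along subsequences, either the counting bound is attained for every $K/k$, or graph-aware pooling saves only a factor bounded independently of $K/k$.
\item We approximate $\psi$ by a semidefinite program for bounded $k$, and we classify minor-free graphs, expanders and hypercubes. The hypercube shows that the counting bound can be attained on a graph with no good partition into small communities.
\end{itemize}

Our partitions are a form of locality-sensitive hashing~\cite{im}, and the use of successively finer scales follows the binary splitting designs of~\cite{cn,ps}. The converse uses the standard potential theory of reversible chains, correlated sampling~\cite{kt,as}, and the idea of Barak et al.~\cite{barak} of rounding product measures through their Hellinger distance.

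\noindent\textit{Notations:} Logarithms are natural unless a base is shown, and $(x)_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants. We often use $\sum_{i\le x}\binom Ni\le(eN/x)^x$ for real $0<x\le N$.

\section{Problem Formulation}
\subsection{Network and Infection Model}
The contact graph $\cG=(\cV,\mathcal E)$ is connected and has $n$ vertices and maximum degree $d$. Throughout, $2\le k\le K\le n/3$, and
\begin{equation}
L=K/k,\qquad \Lambda=\log(n/k).
\end{equation}
As in~\cite{li}, the infected set $\cI$ belongs to
\begin{equation}
\cF=\{\cI\subseteq\cV:\ |\cI|=K,\ \cG[\cI]\text{ has at most $k$ components}\}.
\end{equation}
Each of these sets arises from $k$ sources under suitable edge-dependent transmission probabilities. Since only the graph is known, we require a guarantee for each member of $\cF$. Our upper bounds therefore hold under every prior on $\cF$, including the uniform prior of~\cite{li}. The lower bounds of Theorem~\ref{thm:lower} concern the worst case and are not claimed for the uniform prior.

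\subsection{Group Testing Model}
A \emph{scheme} with $m$ tests consists of $m$ pools $T\subseteq\cV$ and a decoder, drawn at random independently of $\cI$. The decoder learns which pools meet $\cI$ and returns a set $\hat\cI$. Fix $\delta\in(0,1/2]$ and an integer error budget $0\le b\le k/8$. The scheme is \emph{successful} if
\begin{equation}
\PP\big(|\hat\cI\,\triangle\,\cI|\le b\big)\ge1-\delta\quad\text{for every }\cI\in\cF.
\end{equation}
Exact recovery is the case $b=0$. We write
\begin{equation}
t_0=\log\frac{16K}{\delta(b+1)}>1.
\end{equation}

\subsection{Problem Statement}
Let $m^*$ be the least number of tests in a successful scheme. A scheme is \emph{oblivious} if the law of its pools is invariant under permutations of $\cV$. Its decoder may still use the graph. The Bernoulli, constant column weight and doubly regular designs are oblivious. Let $\mobl$ be the least number of tests in a successful oblivious scheme. We want to locate $m^*$ between the counting bound and $\mobl$.

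\section{Random Partition-Based Pooling Design}\label{sec:design}
Let $\Pi$ be a random partition of $\cV$. A \emph{$(\Pi,p)$-pool} is obtained by drawing a fresh copy of $\Pi$ and including each cell independently with probability $p$. The partition into singletons gives Bernoulli pooling. A useful partition rarely splits a cluster, so that the cluster behaves like one item, and yet it separates most individuals from the infected ones. We now quantify this trade-off.

For $A\subseteq\cV$, let $\Pi(A)$ be the set of cells that meet $A$, and write $v\sim A$ if the cell of $v$ meets $A$. An edge is \emph{cut} if its ends lie in different cells. The \emph{shadow} of $J\subseteq\cV$ is $\{v:\PP(v\sim J)>1/2\}$. We say that $\Pi$ has \emph{resolution} $t\ge0$ if every set of at most $k$ vertices has a shadow of size at most $ke^t$. Define
\begin{equation}
\varphi(t)=\min_{\Pi\text{ of resolution }t}\ \max_{e\in\mathcal E}\ \PP(e\text{ is cut}),
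\qquad
\psi=\psi(\cG,k)=\frac1\Lambda\int_0^\Lambda\varphi(t)\,dt.
\end{equation}
The minimum exists because the admissible laws form a non-empty compact set. The function $\varphi$ is non-increasing, takes values in $[0,1]$, and vanishes for $t\ge\Lambda$. We call $\psi$ the \emph{separation index}. It does not depend on $K$.

For $\gamma\in(0,1/2]$, let $\Pi_{t,\gamma}$ be the common refinement of $h=\lceil\log_2(3L/\gamma)\rceil$ independent copies of a minimizer for $\varphi(t)$. For this partition put
\begin{equation}
\cN(A)=\{v:\PP(v\sim A)>\gamma\}.
\end{equation}
The set $\cN(A)$ contains $A$ and is increasing in $A$. For the partition into singletons, the same definition gives $\cN(A)=A$.

\begin{proposition}\label{prop:amplify}
For $\Pi=\Pi_{t,\gamma}$, every $\cI\in\cF$ and every $A$ with $|A|\le2K$,
\begin{equation}
\EE|\Pi(\cI)|\le k+h\varphi(t)K,\qquad |\cN(A)|\le3Ke^t.
\end{equation}
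\end{proposition}
\begin{proof}
The number $|\Pi(\cI)|$ is at most $k$ plus the number of cut edges in a spanning forest of $\cG[\cI]$, and each edge is cut with probability at most $h\varphi(t)$. Next, split $A$ into at most $\lceil2L\rceil\le3L$ sets of size at most $k$. Their shadows under the minimizer contain at most $3Ke^t$ vertices in total. Every other vertex has $\PP(v\sim A)\le3L2^{-h}\le\gamma$.
\end{proof}

For $\tau>0$ we define a \emph{multiscale design} $\cD(\tau)$. Let $t_i=2^it_0$, and let $i_*$ be the least $i\ge1$ with $t_i\ge\tau$. Let $\Pi_0$ be the partition into singletons and $\kappa_0=K$. For $1\le i<i_*$, let
\begin{equation}
\Pi_i=\Pi_{t_i,1/2},\qquad\kappa_i=k+\lceil\log_2(6L)\rceil\varphi(t_i)K.
\end{equation}
For $0\le i<i_*$, batch $i$ of $\cD(\tau)$ consists of $\lceil48\kappa_it_i\rceil$ independent $(\Pi_i,1/(4\kappa_i))$-pools. We have $\sum_{1\le i<i_*}t_i\le2\tau$ and $t_i\varphi(t_i)\le2\int_{t_{i-1}}^{t_i}\varphi$. Hence the number of pools in $\cD(\tau)$ is at most
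\begin{equation}\label{eq:size}
C\big(k\tau+\psi K\Lambda\log(2L)+Kt_0\big).
\end{equation}

\section{Information-Theoretic Lower Bounds}
We begin with the size of $\cF$. The following is a convenient form of~\cite[Proposition 1]{li}.

\begin{proposition}\label{prop:count}
For any $R\subseteq\cV$, at most $(ed)^K$ sets of size $K$ contain $R$ and have a vertex of $R$ in each component. Moreover,
\begin{equation}
(n/K)^k\le|\cF|\le(en/k)^k(ed)^K.
\end{equation}
\end{proposition}
\begin{proof}
Explore the set from $R$, always examining the first unexamined neighbor of the part found so far. The answers determine the set. After padding with zeros, they form a binary string of length $dK$ with at most $K$ ones. This proves the first claim, and summing over $|R|\le k$ gives the upper bound. Each $k$-set extends to a member of $\cF$, so $|\cF|\ge\binom nk/\binom Kk\ge(n/K)^k$.
\end{proof}

A scheme has at most $2^m$ outputs once its randomness is fixed. This gives the counting bound
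\begin{equation}\label{eq:counting}
2^{m^*}\sum_{i\le b}\binom ni\ge(1-\delta)|\cF|.
\end{equation}
The next theorem gives an obstruction that counting does not detect.

\begin{theorem}[Necessary Conditions on Every Graph]\label{thm:lower}
If $L\ge6$, then
\begin{equation}\label{eq:lower}
m^*\ge10^{-6}\left(\psi-\frac{\log(60L)}{\Lambda}\right)_+^2\frac{K\Lambda}{\log L}
\end{equation}
and
\begin{equation}\label{eq:lowerobl}
\mobl\ge\frac{K(\Lambda-\log(15L))}{40\log L}.
\end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:lower}, has three parts. First, a successful scheme must find isolated infections in the presence of large clusters, so most vertices lie in many pools that miss those clusters. Second, we generate the clusters by random walks. The hitting times of the pools then define functions that vary little along every edge and still separate most vertices from the sources. Third, we turn these functions into a random partition.

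\begin{remark}
The third part assigns to each individual a probability distribution on a set of labels, much as the transport plan of~\cite{li} does. The plan in~\cite{li} is rounded independently for each individual. Here it is rounded with shared randomness, so neighbors with similar distributions usually receive the same label.
\end{remark}

\section{Decoding and the All-or-Nothing Law}
\subsection{Decoders}\label{sec:decoders}
The COMP decoder~\cite{chan} returns all vertices that lie in no negative pool. It is enough for bounds up to constant factors.

For the leading constant we use a three-step decoder. The design has three independent parts, all tested in one round: $m_1$ independent $(\Pi,p)$-pools, another $m_2$ such pools, and a multiscale design. Let $\chi(A)$ be the probability that a $(\Pi,p)$-pool misses $A$.
\begin{enumerate}
\item \emph{Fitting.} Among the members of $\cF$ that agree with the outcomes of the first part, choose one, $\hat\cI_0$, that maximizes $\chi$.
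\item \emph{Listing.} A pool of the second part is \emph{unexplained} if it is positive and misses $\hat\cI_0$. Flag each vertex that lies in at least $pm_2/16$ unexplained pools. Let $\cU$ consist of $\cN(\hat\cI_0)$ and the flagged vertices.
\item \emph{Elimination.} Return the vertices of $\cU$ that lie in no negative pool of the third part.
\end{enumerate}
The first step is an exhaustive search, and we make no efficiency claim for it.

\subsection{Theoretical Analysis}
\subsubsection{Sufficient Conditions}
The first result holds for all values of the parameters.

\begin{theorem}[Sufficient Conditions on Every Graph]\label{thm:upper}
The design $\cD(\Lambda)$ with the COMP decoder is successful. Hence
\begin{equation}\label{eq:upper}
m^*\le C\big(k\Lambda+\psi K\Lambda\log(2L)+Kt_0\big).
\end{equation}
Bernoulli pools with the three-step decoder give
\begin{equation}\label{eq:upperobl}
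\mobl\le C\left(\frac{K\Lambda}{\log(2L)}+K\sqrt L\log d+Kt_0\right).
\end{equation}
\end{theorem}

Together, (\ref{eq:lower}) and (\ref{eq:upper}) form a Cheeger-type inequality. Up to factors of $\log L$ and the additive terms, $m^*/(K\Lambda)$ lies between $\psi^2$ and $\psi$. For small $\psi$ we can determine the leading constant.

\begin{theorem}[Attaining the Counting Bound]\label{thm:sharp}
Consider a sequence of instances with fixed $\delta$ such that
\begin{equation}\label{eq:sharpcond}
b=o(k),\qquad\psi L\log(2L)\to0,\qquad L\log\frac{dK}{b+1}=o(\Lambda).
\end{equation}
Then
\begin{equation}
m^*=(1+o(1))\log_2|\cF|=(1+o(1))\,k\log_2(n/k).
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. In Theorem~\ref{thm:sharp}, almost all tests go to the fitting step, which finds a set that predicts nearly every outcome. The other two steps correct this set with a vanishing fraction of the tests.

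\subsubsection{The Dichotomy}
We can now state the main result. Since $\psi\in[0,1]$, every sequence of instances has a subsequence along which $\psi$ converges.

\begin{theorem}[All-or-Nothing Law]\label{thm:law}
Fix $\delta$. Consider a sequence of connected graphs, source counts $k\ge2$ and error budgets $b$ such that
\begin{equation}\label{eq:regime}
b=o(k),\qquad\log\frac{dk}{b+1}=o\!\left(\log\frac nk\right),\qquad\psi(\cG,k)\to\psi_\infty.
\end{equation}
For every fixed integer $L\ge6$, with $K=Lk$ and $n$ sufficiently large,
\begin{equation}\label{eq:oblorder}
\frac{cL}{\log L}\log_2|\cF|\le\mobl\le\frac{CL}{\log L}\log_2|\cF|.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] If $\psi_\infty=0$, then $m^*=(1+o(1))\log_2|\cF|$ for every such $L$.
\item[(ii)] If $\psi_\infty>0$, then $c\,\psi_\infty^2\,\mobl\le m^*\le\mobl$ for every such $L$ and all sufficiently large $n$.
\end{itemize}
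\end{theorem}
\begin{proof}
Since $dk/(b+1)\ge2$, condition (\ref{eq:regime}) gives $\Lambda\to\infty$, $\log d=o(\Lambda)$ and $t_0=o(\Lambda)$. By Proposition~\ref{prop:count}, $\log|\cF|=(1+o(1))k\Lambda$. Thus (\ref{eq:oblorder}) follows from (\ref{eq:lowerobl}) and (\ref{eq:upperobl}). Part (i) follows from Theorem~\ref{thm:sharp}. Part (ii) follows from (\ref{eq:lower}) and (\ref{eq:oblorder}).
\end{proof}

\begin{remark}
If $d=(n/k)^{o(1)}$, the first two conditions in (\ref{eq:regime}) hold for exact recovery with $k=n^{o(1)}$. They also hold for any $k=o(n)$ with $b=\lfloor k/\Lambda\rfloor$, which includes $k=\lfloor n^\theta\rfloor$ for all $\theta\in(0,1)$. In these regimes the benefit of graph-aware pooling is self-improving. If its asymptotic saving over oblivious pooling is unbounded as $L$ grows, however slowly, then it attains the counting bound for every $L$.
\end{remark}

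\subsection{Convex Relaxation and Optimization}
Let $\sigma(t)$ be the value of the following semidefinite program in a matrix $\Gamma$ indexed by $\cV$:
\begin{equation}\label{eq:sdp}
\begin{gathered}
\min\ \sigma\\
\mathrm{s.t.}\quad\Gamma\succeq0,\qquad\Gamma_{v,v}=1\ \ (v\in\cV),\qquad\Gamma_{u,v}\ge1-\sigma\ \ (uv\in\mathcal E),\\
\sum_{v}\left(\Gamma_{v,w}-\tfrac12\right)_+\le\tfrac12ke^t\ \ (w\in\cV).
\end{gathered}
\end{equation}
It places the individuals on a sphere so that contacts are close and no individual has too many others nearby. Put $\bar\sigma=\Lambda^{-1}\int_0^\Lambda\sigma(t)\,dt$.

\begin{proposition}\label{prop:sdp}
We have $\bar\sigma\le\psi\le\log(2k)\left(6\sqrt{\bar\sigma}+1/\Lambda\right)$.
\end{proposition}
\begin{proof}
For a partition of resolution $t$, the matrix $\Gamma_{v,w}=\PP(v\sim\{w\})$ is feasible. Hence $\sigma(t)\le\varphi(t)$.

Conversely, write an optimal $\Gamma$ as the Gram matrix of unit vectors, and partition them by $\lceil5\log(2k)\rceil\le6\log(2k)$ independent random hyperplanes through the origin. One hyperplane separates $v$ and $w$ with probability $\arccos(\Gamma_{v,w})/\pi$~\cite{gw}. This is at most $\sqrt{\sigma(t)}$ for an edge and at least $1/5$ if $\Gamma_{v,w}\le3/4$. In the latter case $v$ and $w$ share a cell with probability at most $1/(2k)$. For each $w$, at most $2ke^t$ vertices have $\Gamma_{v,w}>3/4$. Every $k$-set therefore has a shadow of size at most $2k^2e^t$, and
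\begin{equation}
\varphi(t+\log(2k))\le6\log(2k)\sqrt{\sigma(t)}.
\end{equation}
Integrate and apply the Cauchy--Schwarz inequality.
\end{proof}

For bounded $k$, case (i) of Theorem~\ref{thm:law} thus holds exactly when $\bar\sigma\to0$. Since $\sigma$ is monotone, $\bar\sigma$ can be computed to any fixed additive accuracy in polynomial time.

\section{Examples of Contact Networks}
In this section we assume the first two conditions in (\ref{eq:regime}).

\subsection{Minor-Free Graphs}
Suppose that the graphs exclude a fixed minor. For every $R\ge1$, they have a random partition whose cells have diameter at most $R$ in the graph metric and which cuts each edge with probability $\mathcal O(1/R)$~\cite{kpr,ft}. The shadow of a $k$-set then has at most $kd^{R+1}$ vertices. For fixed $\alpha>0$, take $R=\lfloor\alpha\Lambda/\log d\rfloor-1\to\infty$. This gives $\varphi(\alpha\Lambda)\to0$, and hence $\psi\to0$. The counting bound is therefore attained on these graphs, and in particular on trees and planar graphs.

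\subsection{Graphs Containing Expanders}
Suppose that $\cG$ has a subgraph $\mathcal H$ with $N$ vertices and maximum degree $d_{\mathcal H}$, in which every set $A$ with $|A|\le N/2$ has at least $\alpha d_{\mathcal H}|A|$ boundary edges. We claim that
\begin{equation}
\psi\ge\frac{\alpha}{4}\cdot\frac{\log(N/(2k))}{\Lambda}.
\end{equation}
Let a random partition cut each edge with probability at most $\alpha/4$, and restrict it to $\mathcal H$. It separates two independent uniform vertices of $\mathcal H$ with probability at most
\begin{equation}
\frac1N\,\EE\sum_{\text{cells }A}\min\{|A|,N-|A|\}\le\frac{2\,\EE[\text{number of cut edges of }\mathcal H]}{\alpha d_{\mathcal H}N}\le\frac14.
\end{equation}
By averaging and Markov's inequality, some vertex has a shadow of size at least $N/2$. Hence $\varphi(t)\ge\alpha/4$ whenever $ke^t<N/2$, which proves the claim.

With high probability, a supercritical Erd\H{o}s--R\'enyi graph of constant average degree contains a bounded-degree expander of linear size~\cite[Corollary 1]{kriv}. Its giant component therefore has $\psi=\Omega(1)$. On it, no pooling design, including that of~\cite{li}, saves more than a constant factor in the worst case.

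\subsection{Hypercubes}
Let $\cG$ be the hypercube on $n$ vertices, and first let $k=n^{o(1)}$. Select each coordinate with a fixed probability $\alpha$, and partition the vertices by the selected coordinates. Each edge is cut with probability $\alpha$. The shadow of a $k$-set lies within distance $\log(2k)/\alpha=o(\log n)$ of it, and so has size $kn^{o(1)}$. Thus $\psi\to0$ and the counting bound is attained.

This happens without small communities. By the edge-isoperimetric inequality~\cite{hart}, every set $A$ has at least $|A|\log_2(n/|A|)$ boundary edges. Any partition into cells of size $n^{o(1)}$ therefore cuts almost all edges.

Now let $k=\lfloor n^\theta\rfloor$ with fixed $\theta\in(0,1)$, and suppose that each edge is cut with probability at most $\theta/16$. By the same inequality, the cell $A$ of a uniform vertex satisfies $\EE\log_2(n/|A|)\le(\theta/16)\log_2n$. Hence $|A|\ge n^{1-\theta/2}$ with probability at least $7/8$. Such a cell is missed by $k$ uniform vertices with probability $o(1)$. Some set of at most $k$ vertices thus has a shadow of size at least $n/2$, so $\psi\ge\theta/16-o(1)$. The same graph can therefore lie on either side of the law, depending on the number of sources.

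\section{Conclusion}
For worst-case clustered infections in the regime (\ref{eq:regime}), the separation index decides whether graph-aware pooling attains the counting bound or saves only a bounded factor. Three questions remain open. The dependence on $\psi$ in case (ii) is not determined. For exact recovery with $k=n^{\Omega(1)}$, our bounds hold but the term $Kt_0$ is no longer negligible, and we obtain no dichotomy. Finally, the corresponding criterion under the uniform prior on $\cF$ may differ from the worst-case one.

\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We need the following form of correlated sampling.

\begin{lemma}[{\cite[Proposition 5]{as}}]\label{lem:coupling}
Any family $(P_v)$ of distributions on a common countable set has a coupling $(Y_v)$ such that $\PP(Y_u\ne Y_v)\le2d_{\mathrm{TV}}(P_u,P_v)$ for all $u,v$.
\end{lemma}

Fix a successful scheme with $m$ tests and let $a=\lceil k/4\rceil$. Since $k\ge2$, we have $a\le k/2$, $3a-1\le k$ and $b\le a/2$. For $r\ge0$ put
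\begin{equation}
s(r)=15K\,L^{16r}e^{8m/K}.
\end{equation}

\begin{lemma}\label{lem:private}
Let $W$ be a random non-empty vertex set, independent of the scheme, with at most $K-a$ vertices and at most $k-a$ components. Let $j(v)$ be the expected number of pools that contain $v$ and miss $W$. Then at most $s(r)$ vertices have $j(v)\le r$.
\end{lemma}
\begin{proof}
Adding a neighbor to $W$ increases neither $j$ nor the number of components. We may therefore assume $|W|=K-a$. Let $S=\{v:j(v)\le r\}$, and assume $|S|\ge2K$, since otherwise there is nothing to prove.

Given $W$, let $X$ be a uniform $a$-subset of $S\setminus W$. Then $W\cup X\in\cF$ and $\PP(v\in X\mid W)\le2a/|S|$. The expected number of pools that meet $X$ and miss $W$ is thus at most $2ar$. With probability at least $1/4$, this number is at most $8ar$ and the decoder makes at most $b$ errors on $W\cup X$. Fix $W$ and the randomness of the scheme so that both events hold for at least a quarter of the sets $X$. Write $N=|S\setminus W|\ge|S|/2$.

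The number of outcome vectors produced by these sets is at most
\begin{equation}
\sum_{i\le8ar}\binom mi\le L^{8ar}(1+1/L)^m\le L^{8ar}e^{m/L}.
\end{equation}
Each outcome vector determines $X$ up to $b\le a/2$ errors within $S\setminus W$. Hence
\begin{equation}
\frac14\left(\frac Na\right)^a\le\frac14\binom Na\le L^{8ar}e^{m/L}\left(\frac{2eN}a\right)^{a/2}.
\end{equation}
Using $aL\ge K/4$, we obtain $N\le32ea\,L^{16r}e^{8m/K}$. The claim follows from $|S|\le2N$ and $a\le K/12$.
\end{proof}

\begin{lemma}\label{lem:smooth}
There are a finite set $Z$, weights $\mu_z\ge0$ and functions $g_z:\cV\to[0,1]$ for $z\in Z$ with the following properties.
\begin{itemize}
\item[(i)] Every edge $uv$ satisfies $\sum_z\mu_z(g_z(u)-g_z(v))^2\le13m/K$.
\item[(ii)] For every $r>0$ and every non-empty $J\subseteq\cV$ with $|J|\le a$, all but at most $s(r)$ vertices $v$ satisfy
\begin{equation}\label{eq:sep}
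\sum_{z:\,g_z(v)=1}\mu_z\prod_{w\in J}(1-g_z(w))^2>r.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $\ell=\lfloor K/(3a)\rfloor-1$. Since $K/(3a)\ge4$, we have $a\ell\ge K/6$.

Let $\omega$ be a probability vector on $\mathcal E$ with positive entries. Consider the random walk with conductances $\omega$. Its transition matrix $P$ is reversible with respect to $\pi(v)=\frac12\sum_{e\ni v}\omega_e$. For $T\subseteq\cV$, let $H_T\ge0$ be the first time at which the walk is in $T$, and define
\begin{equation}
g_{\omega,T}(v)=\EE_v\left(1-H_T/\ell\right)_+,\qquad q_{\omega,T}=\PP_\pi(H_T\le\ell).
\end{equation}
The function $g=g_{\omega,T}$ equals $1$ on $T$ and satisfies $1-g(v)\ge\PP_v(H_T>\ell)$. For $v\notin T$, conditioning on the first step gives $Pg(v)-g(v)=\PP_v(H_T\le\ell)/\ell$. Since $\pi$ is stationary and $1-g$ vanishes on $T$,
\begin{equation}\label{eq:energy}
\frac12\sum_{uv\in\mathcal E}\omega_{uv}(g(u)-g(v))^2=\langle g,g-Pg\rangle_\pi=\langle1-g,Pg-g\rangle_\pi\le\frac{q_{\omega,T}}{\ell}.
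\end{equation}

Let $\nu(T)$ be the expected number of pools equal to $T$, so that $\sum_T\nu(T)=m$. Define a vector $Q(\omega)\in[0,m]^{\mathcal E}$ by
\begin{equation}
Q_{uv}(\omega)=\sum_T\nu(T)(1-q_{\omega,T})^{a-1}\big(g_{\omega,T}(u)-g_{\omega,T}(v)\big)^2.
\end{equation}
By (\ref{eq:energy}) and the inequality $q(1-q)^{a-1}\le1/a$,
\begin{equation}\label{eq:avg}
\langle\omega,Q(\omega)\rangle\le\frac{2m}{a\ell}\le\frac{12m}K.
\end{equation}
We claim that some finite convex combination $\sum_\omega\alpha_\omega Q(\omega)$ has all entries at most $13m/K$. Otherwise $m>0$, and the separating hyperplane theorem gives a probability vector $\omega_0$ with $\langle\omega_0,Q(\omega)\rangle\ge13m/K$ for all positive $\omega$. Since $Q$ is bounded, letting $\omega\to\omega_0$ contradicts (\ref{eq:avg}).

Let $Z$ consist of the pairs $z=(\omega,T)$ with $\omega$ in this combination, and set $\mu_z=\alpha_\omega\nu(T)(1-q_{\omega,T})^{a-1}$. Then (i) holds.

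For (ii), draw $\omega$ with probability $\alpha_\omega$. Run independent walks of $\ell$ steps: two from each $w\in J$, and $a-1$ from $\pi$. Let $W$ be the set of visited vertices. It has at most $2a-1\le k-a$ components, and
\begin{equation}
|W|\le a(2\ell+1)+a(\ell+1)\le K-a.
\end{equation}
In the notation of Lemma~\ref{lem:private},
\begin{equation}
j(v)=\sum_{z=(\omega,T):\,v\in T}\mu_z\prod_{w\in J}\PP^\omega_w(H_T>\ell)^2.
\end{equation}
This is at most the left side of (\ref{eq:sep}), so Lemma~\ref{lem:private} gives (ii).
\end{proof}

\begin{lemma}\label{lem:round}
For every $r>0$ there is a random partition that cuts each edge with probability at most $82\sqrt{m/(rK)}$, and under which every set of at most $k$ vertices has a shadow of size at most $4s(r)$.
\end{lemma}
\begin{proof}
Take the functions of Lemma~\ref{lem:smooth}. By splitting indices, assume that $\mu_z\le r/2$ for all $z$. Put $f_z=(2g_z-1)_+$ and $\lambda=32/r$. Let $P_v$ be the law of a vector indexed by $Z$ with independent Poisson entries of means $\lambda\mu_zf_z(v)^2$. Couple these laws by Lemma~\ref{lem:coupling}, and partition the vertices by the value of $Y_v$.

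A direct computation gives
\begin{equation}\label{eq:affinity}
\sqrt{P_v(y)P_w(y)}=B(v,w)P_{v,w}(y),\qquad B(v,w)=\exp\Big(-\frac\lambda2\sum_z\mu_z(f_z(v)-f_z(w))^2\Big),
\end{equation}
where $P_{v,w}$ is the product Poisson law with means $\lambda\mu_zf_z(v)f_z(w)$. By the Cauchy--Schwarz inequality, $d_{\mathrm{TV}}(P_v,P_w)^2\le1-B(v,w)^2$. For an edge this is at most $4\lambda\cdot13m/K=1664m/(rK)$. The bound on the cut probability follows.

Now fix a non-empty $J$ with $|J|\le a$ and a vertex $v$ satisfying (\ref{eq:sep}). We show that $\PP(v\sim J)\le1/8$. Let $Z_v=\{z:g_z(v)=1\}$, and let $n_z$ be the number of $w\in J$ with $g_z(w)>1/2$, that is, with $f_z(w)>0$. The set $Z_v$ has weight greater than $r$. Let $q\ge0$ be the least integer such that $\{z\in Z_v:n_z\le q\}$ has weight at least $r/2$. Choose a subset $Z_0$ of this set with weight between $r/2$ and $r$.

The vector $Y_v$ vanishes on $Z_0$ with probability at most $e^{-16}$. Under any coupling, $\PP(Y_v=Y_w=y)\le\sqrt{P_v(y)P_w(y)}$. By (\ref{eq:affinity}),
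\begin{equation}\label{eq:collide}
\begin{aligned}
\PP(v\sim J)&\le e^{-16}+\sum_{w\in J}\sum_y\Big(\sum_{z\in Z_0}y_z\Big)\sqrt{P_v(y)P_w(y)}\\
&=e^{-16}+\sum_{w\in J}B(v,w)\sum_{z\in Z_0}\lambda\mu_zf_z(w)\\
&\le e^{-16}+32q\max_{w\in J}B(v,w).
\end{aligned}
\end{equation}
This settles the case $q=0$. If $q\ge1$, the indices in $Z_v$ with $n_z<q$ have weight less than $r/2$. Those with $n_z\ge q$ therefore contribute more than $r/2$ to (\ref{eq:sep}). For such an index and any $w\in J$,
\begin{equation}
\prod_{w'\in J}(1-g_z(w'))^2\le4^{1-q}(1-g_z(w))^2\le4^{1-q}(f_z(v)-f_z(w))^2,
\end{equation}
because $f_z(v)=1$ and $f_z\le g_z$. Hence $B(v,w)\le\exp(-8\cdot4^{q-1})$ for every $w\in J$. The right side of (\ref{eq:collide}) is then at most $e^{-16}+32e^{-8}<1/8$.

Finally, a set of at most $k$ vertices is a union of at most four such sets $J$. All but $4s(r)$ vertices satisfy (\ref{eq:sep}) for each of them, and these vertices lie outside the shadow.
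\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t_*=\log(60L)$. For $t>t_*$ put $r=(t-t_*)/(24\log L)$. If $r\ge m/K$, then $4s(r)\le60KL^{24r}=ke^t$, and Lemma~\ref{lem:round} gives
\begin{equation}
\varphi(t)\le82\sqrt{\frac m{rK}}\le402\sqrt{\frac{m\log L}{K(t-t_*)}}.
\end{equation}
If $r<m/K$, the same bound holds because $\varphi\le1$. Integration gives
\begin{equation}
\psi\Lambda\le t_*+804\sqrt{m\Lambda\log L/K},
\end{equation}
which implies (\ref{eq:lower}).

Suppose now that the scheme is oblivious, and let $W$ be a fixed connected set of size $K-a$. For $v\notin W$, symmetry shows that a given pool meets $W\cup\{v\}$ in exactly $\{v\}$ with probability at most $1/(K-a+1)\le2/K$. Thus $j(v)\le2m/K$ for every $v$. Lemma~\ref{lem:private} gives $n\le s(2m/K)\le15KL^{40m/K}$, which is (\ref{eq:lowerobl}).
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:sharp}}\label{app:upper}
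For a $(\Pi,p)$-pool $T$, we have $\chi(A)=\EE(1-p)^{|\Pi(A)|}$ and
\begin{equation}\label{eq:basic}
\PP(v\in T,\ T\cap A=\varnothing)=p\,\EE\big[\mathbf 1_{\{v\not\sim A\}}(1-p)^{|\Pi(A)|}\big]\ge p\big(\chi(A)-\PP(v\sim A)\big).
\end{equation}
The probability that $T$ meets exactly one of $A$ and $A'$ is
\begin{equation}
D(A,A')=\chi(A)+\chi(A')-2\chi(A\cup A').
\end{equation}
We analyze the three steps of the decoder in reverse order.

\begin{lemma}\label{lem:eliminate}
Fix $\cI\in\cF$ and $\cU\subseteq\cV$ with $|\cU|\le3Ke^\tau$. The expected number of vertices of $\cU\setminus\cI$ that lie in no negative pool of $\cD(\tau)$ is at most $6Ke^{-t_0}$.
\end{lemma}
\begin{proof}
Let $\cN_0=\cI$ and $\cN_{i_*}=\cU$. For $1\le i<i_*$, let $\cN_i$ be the set $\cN(\cI)$ for $\Pi_i$. By Proposition~\ref{prop:amplify} and the choice of $i_*$, we have $|\cN_{i+1}|\le3Ke^{2t_i}$ for $0\le i<i_*$. Every $v\in\cU\setminus\cI$ lies in $\cN_{i+1}\setminus\cN_i$ for some such $i$.

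In batch $i$, where $p=1/(4\kappa_i)$, we have $\chi(\cI)\ge1-p\,\EE|\Pi_i(\cI)|\ge3/4$. By (\ref{eq:basic}), a pool of this batch is negative and contains a given $v\notin\cN_i$ with probability at least $p/4=1/(16\kappa_i)$. So $v$ survives the batch with probability at most $e^{-3t_i}$. The expected number of survivors is at most $3K\sum_ie^{-t_i}\le6Ke^{-t_0}$.
\end{proof}

\begin{lemma}\label{lem:list}
Let $0<\gamma\le\varepsilon\le10^{-4}$. Let $\Pi$ be either $\Pi_{t,\gamma}$, or the partition into singletons with $t=0$. Fix $\cI,\hat\cI_0\in\cF$ with $\chi(\hat\cI_0)\ge1/4$ and $D(\cI,\hat\cI_0)\le\varepsilon$. Take
\begin{equation}\label{eq:m2}
m_2=\left\lceil\frac1p\left(64t_0+\frac{32\Lambda}{\log(1/\varepsilon)}\right)\right\rceil,
\end{equation}
and use $\cD(t+t_0)$ as the third part. Then listing and elimination make at most $b$ errors with probability at least $1-\delta/2$.
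\end{lemma}
\begin{proof}
Let $v\in\cI\setminus\cN(\hat\cI_0)$. By (\ref{eq:basic}), a pool contains $v$ and is unexplained with probability at least $p(1/4-\gamma)\ge p/8$. By Chernoff's inequality, $v$ is left unflagged with probability at most $e^{-pm_2/64}\le e^{-t_0}$. Hence $\EE|\cI\setminus\cU|\le Ke^{-t_0}$.

Let $v\notin\cN(\cI\cup\hat\cI_0)$. Given a partition in which $v\not\sim\cI\cup\hat\cI_0$, the inclusion of $v$ is independent of whether the pool is unexplained. A pool therefore contains $v$ and is unexplained with probability at most $p(\gamma+\varepsilon)\le2p\varepsilon$. By Chernoff's inequality, $v$ is flagged with probability at most
\begin{equation}
(32e\varepsilon)^{pm_2/16}\le\varepsilon^{pm_2/32}\le e^{-\Lambda}=k/n.
\end{equation}
By Markov's inequality, except with probability $e^{-t_0}\le\delta/16$,
\begin{equation}\label{eq:listsize}
|\cU|\le|\cN(\cI\cup\hat\cI_0)|+ke^{t_0}\le3Ke^{t+t_0}.
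\end{equation}
The third part is independent of $\cU$. By Lemma~\ref{lem:eliminate}, the number of errors, counted only on the event (\ref{eq:listsize}), has expectation at most $7Ke^{-t_0}=7\delta(b+1)/16$. A second use of Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
COMP never misses an infected vertex. By Lemma~\ref{lem:eliminate} with $\cU=\cV$ and $\tau=\Lambda$, it makes more than $b$ errors with probability at most $6Ke^{-t_0}/(b+1)<\delta$. The bound (\ref{eq:upper}) follows from (\ref{eq:size}).

For (\ref{eq:upperobl}), use the partition into singletons with
\begin{equation}
p=\frac1{4K},\qquad\varepsilon=\frac{10^{-4}}{\sqrt L},\qquad m_1=\left\lceil\frac1\varepsilon\log\frac{2|\cF|}\delta\right\rceil.
\end{equation}
A set $\cI'$ with $D(\cI,\cI')>\varepsilon$ agrees with the first part with probability at most $e^{-\varepsilon m_1}$. By the union bound, $D(\cI,\hat\cI_0)\le\varepsilon$ with probability at least $1-\delta/2$. Also $\chi(\hat\cI_0)\ge3/4$, so the scheme is successful by Lemma~\ref{lem:list}.

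The design $\cD(t_0)$ consists of batch $0$ alone, which has $\lceil48Kt_0\rceil$ pools. All three parts are thus Bernoulli with the same $p$. By Proposition~\ref{prop:count}, $m_1\le C(K\Lambda/\sqrt L+K\sqrt L\log d+Kt_0)$. Adding (\ref{eq:m2}) gives (\ref{eq:upperobl}).
\end{proof}

For Theorem~\ref{thm:sharp}, assume (\ref{eq:sharpcond}). Then $\Lambda\to\infty$, and each of $k\log L$, $K\log(ed)$ and $Kt_0$ is $o(k\Lambda)$. Choose
\begin{equation}\label{eq:params}
\gamma=\psi L\log(2L)+1/\Lambda,\qquad t=\Lambda\sqrt\gamma,\qquad\Pi=\Pi_{t,\gamma},\qquad p=1-2^{-1/k}.
\end{equation}
Thus $\gamma\to0$, $t=o(\Lambda)$ and $1/(2k)\le p\le1/k$. Monotonicity gives $\varphi(t)\le\psi\Lambda/t$, so $h\varphi(t)L=\mathcal O(\sqrt\gamma\log(1/\gamma))=o(1)$. By Proposition~\ref{prop:amplify} and Jensen's inequality,
\begin{equation}\label{eq:half}
\chi(\cI)\ge\tfrac12-o(1)\quad\text{uniformly over }\cI\in\cF.
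\end{equation}

\begin{lemma}\label{lem:fit}
Fix $\eta>0$ and $\varepsilon\in(0,1)$, and let $m_1=\lceil(1+\eta)k\log_2(n/k)\rceil$. With the choices (\ref{eq:params}), $\PP(D(\cI,\hat\cI_0)>\varepsilon)\to0$ uniformly over $\cI\in\cF$.
\end{lemma}
\begin{proof}
Fix $\cI$. For each $\cI'\in\cF$, choose one root in each component and order the roots. Going through them in order, call a root \emph{new} if it lies outside $\cN(\cI\cup R)$, where $R$ is the set of earlier new roots. Write the number of new roots as $xk$, with $x\in\{0,1/k,\dots,1\}$. All $o(1)$ terms below are uniform in $\cI$ and $\cI'$.

We first count the sets with a given $x$. The new roots can be chosen in at most $\binom n{xk}\le e^{xk\Lambda+k}$ ways. Once their set $R$ is fixed, the other roots lie in $\cN(\cI\cup R)$, which has at most $3Ke^t$ elements. They can be chosen in at most $(3eLe^t)^k$ ways. By Proposition~\ref{prop:count}, the number of sets is at most
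\begin{equation}\label{eq:number}
e^{xk\Lambda+k}(3eLe^t)^k(ed)^K=e^{(x+o(1))k\Lambda}.
\end{equation}

Next we bound the probability that one of them agrees with the outcomes. If $v\notin\cN(A)$, then (\ref{eq:basic}) gives $\chi(A\cup\{v\})\le(1-p)\chi(A)+p\gamma$. Adding the new roots one at a time yields
\begin{equation}
\chi(\cI\cup\cI')\le2^{-x}\chi(\cI)+\gamma.
\end{equation}
The decoder can choose $\cI'$ only if $\chi(\cI')\ge\chi(\cI)$. In that case, by (\ref{eq:half}),
\begin{equation}
D(\cI,\cI')\ge2\chi(\cI)(1-2^{-x})-2\gamma\ge1-2^{-x}-o(1).
\end{equation}
If also $D(\cI,\cI')>\varepsilon$, then $1-D(\cI,\cI')\le2^{-\max\{x,\varepsilon\}+o(1)}$. The union bound and (\ref{eq:number}) give
\begin{equation}
\PP(D(\cI,\hat\cI_0)>\varepsilon)\le\sum_xe^{(x-(1+\eta)\max\{x,\varepsilon\}+o(1))k\Lambda}\le(k+1)e^{-(\eta\varepsilon-o(1))k\Lambda},
\end{equation}
which tends to zero.
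\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\eta>0$ and $0<\varepsilon\le10^{-4}$. By (\ref{eq:half}) and Lemmas~\ref{lem:list} and~\ref{lem:fit}, the three-step scheme is successful for large $n$. Its second part has at most $64k\Lambda/\log(1/\varepsilon)+o(k\Lambda)$ pools. By (\ref{eq:size}), its third part has $o(k\Lambda)$ pools. Hence
\begin{equation}
\limsup\frac{m^*}{k\log_2(n/k)}\le1+\eta+\frac{64}{\log(1/\varepsilon)}.
\end{equation}
Letting $\eta,\varepsilon\to0$ proves the upper bound.

Proposition~\ref{prop:count} gives $\log|\cF|=(1+o(1))k\Lambda$, and $b=o(k)$ gives $\log\sum_{i\le b}\binom ni=o(k\Lambda)$. The matching lower bound now follows from (\ref{eq:counting}).
\end{proof}

\end{document}
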